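\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\btheta}{\bar\theta}
\newcommand{\eps}{\varepsilon}

\title{The Capacity of an Under-Reserved Stablecoin Peg\\ in a Model of Short Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An under-reserved stablecoin that redeems at par must lower its redemption price if outflows continue, and a short seller can profit by causing this drop. We determine how much par liquidity such a coin can safely offer. In our model, the secondary price follows the redemption price with a fixed pass-through, borrowing bears interest and may be capped, and the reserve suffers no new losses.
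Under a regularity condition on trading costs, we characterize, up to boundary cases, the multi-block redemption sequences that can be paid at par while attack profits stay within a given bound. A single mechanism is optimal for all sequences at once, among all path independent mechanisms that respect a reserve floor and pay between the reserve ratio and par.
For a constant spread and zero attack profit, the solution is explicit. It discounts past redemptions exponentially under full pass-through and hyperbolically otherwise. In the first case, safe par liquidity falls exponentially once the deficit passes an explicit threshold. Without new money, no schedule of temporary de-pegs avoids this.
Under full pass-through and a large enough deficit, the piecewise-linear curve of Klages-Mundt and Schuldenzucker can be attacked under every calibration. We give a continuous replacement, with the same three state variables, that admits no profitable attack in our model.
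\end{abstract}

\section{Introduction}

After a loss on its reserve, a stablecoin has fewer dollars than coins. It can recognize the loss immediately and redeem at the reserve ratio, or it can keep paying \$1 in the hope that outflows stay small. The second choice preserves the peg. It also commits the protocol to a price drop if outflows turn out to be large. When the policy is a smart contract, everyone can compute what it takes to trigger that drop.

\paragraph{Redemption curves}
Klages-Mundt and Schuldenzucker \cite{KS} proposed a primary market maker (P-AMM) for this situation. It pays par on an initial window of redemptions, then lowers its price linearly, and finally pays the reserve ratio. Across blocks, it tracks an exponentially discounted sum of past redemptions. The window, the slope, and the discount rate depend on parameters that are set externally.

\paragraph{Short attacks}
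One purpose of that design is to discourage speculation against the peg. An attacker borrows coins, redeems them while the price is high, drives the price down, and buys the coins back. The authors leave open how to calibrate their mechanism against such an attacker, and they call for a model that joins the primary market with a secondary market and a market for shorting. Behind the calibration problem lies a broader question. Which outflows can \emph{any} autonomous primary market pay at par without rewarding an attack?

\subsection{This Paper}

We answer this question in a model with all three markets. We allow every path independent pricing rule that respects a floor on the reserve ratio and pays between the reserve ratio and par. The rule may depend on the entire past. Our results are as follows.

\begin{itemize}
\item We define short attacks and show that, when the secondary price follows the redemption price fully and the deficit is large enough, no calibration of the P-AMM of \cite{KS} deters them (Section~\ref{sec:model}). We then state the design problem (Section~\ref{sec:desiderata}).

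\item For every bound $F$ on attack profits, we construct a redemption curve and assign a \emph{capacity} to each history (Section~\ref{sec:design}). Under a regularity condition on trading costs, a history can be paid at par if its deficit stays below capacity, and cannot if a redemption takes it above capacity. One mechanism achieves this for all histories. In the absence of mints and income, temporary de-pegs do not relax the bound (Section~\ref{sec:optimality}).

\item For a constant spread $\kappa$ and $F=0$, we solve the problem in closed form (Section~\ref{sec:memory}). Under full pass-through, with interest $c$ per block and a borrowing cap $S$, past redemptions are discounted exponentially at rate $c/\kappa$, and the linear part of the curve has slope $\kappa/S$. With supply $y\ge S$, the safe par window shrinks exponentially once the deficit exceeds $\kappa(y^2-S^2)/(2S)$. Under partial pass-through, the discounting is hyperbolic.

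\item We give a continuous mechanism that stores only the reserve, the supply, and one discounted sum, and that admits no profitable attack of any duration. For a constant spread and full pass-through, we bound the capacity that it gives up (Section~\ref{sec:implementation}).
\end{itemize}

Two features of \cite{KS}, linear decay and exponential memory, thus emerge from an optimization in which neither is assumed.

Two assumptions delimit these results. First, the secondary market is in reduced form: its discount is a fixed fraction of the redemption discount, and we do not derive this from an equilibrium among holders. Second, we study the period after a shock. The reserve may receive mints and income, but it takes no further losses.

\subsection{Short Attacks: Related Work}

We take the redemption curve, the reserve floor, the discounted redemption level, and the anchor point from \cite{KS}. The closest result on optimal policy is due to Routledge and Zetlin-Jones \cite{RZ}. Building on Green and Lin \cite{GL}, they show that an exchange rate that responds to conversion demand can remove self-fulfilling attacks on an under-reserved peg. Their concern is coordination among holders. Ours is a trader who moves the price deliberately, has a short position, and chooses the timing.

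Currency attacks are studied in \cite{Kr,MS}, and with a large trader in \cite{CDMS}. Equilibrium models of stablecoins include \cite{DMV,Kw,LM}. Molinet and Filos-Ratsikas \cite{MF} show how a speculator can drain a volatile reserve when mint and redemption prices are fixed. Attacks on leverage-based stablecoins appear in \cite{KM}, and attacks on liquid staking pools that pay off through a short position appear in \cite{YYGZ}. To our knowledge, none of this work characterizes the outflows that can be paid at par under a bound on a short seller's profit.

The requirement that round trips be unprofitable comes from the theory of price impact \cite{HS}, where Gatheral \cite{Ga} used it to relate the shape of impact to its decay. Our problem differs in that solvency forces the price to move. Our impossibility proof uses a level-set decomposition of the kind familiar from the John--Nirenberg inequality \cite{JN}. In the simplest case, the absence of attacks is a one-sided version of bounded lower oscillation \cite{CR}.

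\section{Short Attacks: Model and Case Study}\label{sec:model}

\subsection{Primary Market}

We use the following variables, and we write $z_+=\max(z,0)$.
\begin{center}
\begin{tabular}{c|l}
\textbf{Variable} & \textbf{Definition}\\ \hline
$b,\ y$ & reserve value and coin supply\\
$r=b/y$ & reserve ratio\\
$\Delta=y-b,\ \ \delta=\Delta/y$ & deficit and deficit per coin\\
$p,\ \ h=1-p$ & redemption quote and haircut
\end{tabular}
\end{center}
Fix a floor $\btheta\in[0,1)$ and let $\theta=1-\btheta$. The initial state $(b_0,y_0)$ has $\btheta<r_0<1$.

A \emph{history} is a finite sequence of events. An event is a \emph{redemption} of fewer than $y$ coins, a \emph{mint}, which raises $b$ and $y$ equally, \emph{income}, which raises $b$, or the start of a \emph{new block}. Coins are divisible. Consecutive redemptions are merged, and a prefix of a history may end partway through a redemption. We write $H+u$ for $H$ followed by a redemption of $u\ge0$ coins.

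A \emph{pricing rule} assigns a quote $p(H)$ to every history, with $u\mapsto p(H+u)$ right-continuous. A redemption of $X$ coins after $H$ pays $\int_0^X p(H+u)\de u$ from the reserve, and so lowers the deficit by the total haircut. Splitting an order does not change this payout, which is path independence in the sense of \cite{KS}.

\subsection{Secondary and Lending Markets}

The other two markets are described by five parameters.
\begin{center}
\begin{tabular}{c|l}
\textbf{Parameter} & \textbf{Definition}\\ \hline
$\pi\in(0,1]$ & pass-through from the quote to the market price\\
$k(n)$ & premium on the $n$-th coin bought during an attack\\
$D\in[0,\infty)$ & volume that an attack can sell outside the primary market\\
$S\in(0,\infty]$ & cap on the short position\\
$c>0$ & interest per borrowed coin and block
\end{tabular}
\end{center}
The market price is $1-\ell$, where $\ell=\pi h$ is the \emph{market discount}. For $\pi=1$ it equals the quote, which is the lowest price that arbitrage allows. Smaller values of $\pi$ describe holders who expect a rebound. With $a=(1-\pi)/\pi$, a redemption pays $a\ell$ less than the market price.

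The premium $k$ is continuous and non-decreasing, with $\kappa:=k(0)>0$. Let $\Gamma(n)=\int_0^n k$. The market supplies any quantity on these terms, since coins that are returned to lenders may be sold again.

An \emph{attack} may start after any history. It is a finite sequence of steps of the following kinds.
\begin{enumerate}
\item Borrow coins and redeem them.
\item Borrow coins and sell them at the market price. These \emph{outside sales} total at most $D$.
\item Buy coins and redeem each one as it is bought, which pushes the quote.
\item Buy coins and return them to the lender.
\item Wait for a mint, income, or a new block.
\end{enumerate}
Purchases are made at the current market price plus the premium. The short position $Q$ starts and ends at zero and stays in $[0,S]$. Each new block costs $cQ$. All redemptions during an attack are the attacker's, and the attacker does not mint. Remark~\ref{rem:scope} comments on both restrictions.

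The \emph{profit} is the net cash flow. If $\ell$ has bounded variation along the attack, integration by parts gives
\begin{equation}\label{eq:profit}
\text{profit}=\int Q\de\ell\;-\;a\int\ell\de u\;-\;\Gamma(n)\;-\;c\sum_{\text{new blocks}}Q .
\end{equation}
Here $u$ is the redeemed volume. The number $n$ of coins bought equals the number of coins redeemed or sold outside.

\subsection{The Piecewise-Linear P-AMM}

Starting from zero redemption level, the P-AMM of \cite{KS} pays par up to a level $x_U$. Its quote then falls with slope $\alpha$ to a final value $r_L\le r_0$. For all static parameters, solvency requires $\alpha\ge 2\Delta_0/(y_0-x_U)^2$ \cite[Appendix~C]{KS}. This bound on the slope is enough to produce an attack. All proofs are in Appendix~\ref{apx:proofs}.

\begin{proposition}\label{prop:attack}
Let $\pi=1$ and $\delta_0>2\,k(y_0/2)\max\bigl(1,\,y_0/(2S)\bigr)$. For every choice of static parameters, the P-AMM of \cite{KS}, started at zero redemption level, admits a profitable attack within the first block, beginning at level $x_U$.
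\end{proposition}

For a constant spread $k\equiv\kappa$, the condition reads $\delta_0>\max(2\kappa,\kappa y_0/S)$. Beyond this point, calibration does not help and the shape of the curve has to change.

\section{Desiderata for Attack-Resistant Design}\label{sec:desiderata}

The \emph{exposure} of a pricing rule is the supremum, over all histories, of the total profit of finitely many non-overlapping attacks within the history. A rule with exposure zero is \emph{attack-proof}. A rule \emph{serves $H$ at par} if it pays \$1 per coin for all redemptions in $H$. We ask for the following.
\begin{enumerate}
\item The reserve ratio never falls below $\btheta$.
\item The quote always satisfies $\min(1,r)\le p\le1$.
\item The exposure is at most a given number $F\ge0$.
\item Subject to these constraints, as many histories as possible are served at par.
\end{enumerate}
A \emph{mechanism} is a pricing rule with the first two properties. The P-AMM of \cite{KS} is one. The pro-rata rule $p=\min(1,r)$ is another. It is attack-proof because its quote never falls, but it offers no par liquidity while there is a deficit.

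\begin{remark}\label{rem:scope}
The definition covers more than a lone attacker in a quiet market. Speculators who share the limits $S,D$ and the premium schedule jointly form one attack, so their total profit is at most $F$. If $k\equiv\kappa$ and minting costs at least $1+\kappa$ including fees, then minting by the attacker is no better than a mint event together with a purchase. If $k\equiv\kappa$ and $\pi=1$, a trader who foresees $V$ redemptions by others during an attack earns at most $F+\kappa V$, because step~3 reproduces those redemptions at cost $\kappa V$.
\end{remark}

Sections~\ref{sec:design}--\ref{sec:memory} assume the regularity condition
\begin{equation}\label{eq:R}
k(n)/\min(S,n)\ \text{ is non-increasing in } n>0. \tag{R}
\end{equation}
It holds for a constant spread with any cap $S$. It also holds for $S=\infty$ with any concave $k$, which includes linear and square-root price impact.

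\section{Redemption Curve Design}\label{sec:design}

A mechanism can keep paying par only while it could still recover its deficit, through haircuts, if all remaining coins were redeemed at once. We therefore look for the fastest price decline that holds attack profits to $F$. That decline depends on the past, since any recent redemption may have been part of a short sale.

\subsection{The Cost of a Short Position}

Fix a history $H$ and suppose that it is served at par. Let $y$ and $\Delta(H)$ be the resulting supply and deficit. Let $X_j$ be the volume redeemed $j$ blocks before the current one, and let $P=\sum_{j\ge0}X_j$. For $g\ge0$ and $0\le m\le D+P$, define
\[
N(g)=D+\sum_{j:\,cj\le g}X_j,\qquad
K(m)=\int_0^\infty\bigl(m-N(g)\bigr)_+\de g
=c\sum_{j\ge0}\bigl(m-D-X_0-\dots-X_j\bigr)_+ .
\]
Then $K(m)$ is the interest already paid on a position of size $m$ that was built as late as possible.

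Now suppose that the peg breaks, and that the market discount reaches $\ell$ after $v(\ell)$ further coins have been redeemed. Consider an attacker who is short $m$, drives the discount to $\ell$ while enlarging the position up to the cap, and then covers. Formula \eqref{eq:profit} leads to the expression
\begin{equation}\label{eq:Pi}
\Pi_v(m,\ell)=\int_0^\ell\Bigl[\min\bigl(S,m+v(\gamma)\bigr)+a\,v(\gamma)\Bigr]\de\gamma
-a\ell\,v(\ell)-\Gamma\bigl(m+v(\ell)\bigr)-K(m).
\end{equation}
We choose $v$ just large enough to keep all of these values at most $F$. Let
\[
\varphi(n,\ell)=\frac{\min(S,n)}{k(n)+a\ell}.
\]
By \eqref{eq:R}, $\varphi$ is non-decreasing in $n$.

\begin{lemma}\label{lem:curve}
There is a unique continuous $v:[0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{eq:curve}
\max_{0\le m\le D+P}\Pi_v(m,\ell)\le F\quad\text{for all }\ell,\qquad\text{with equality whenever }v(\ell)>0 .
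\end{equation}
If $D+P=0$, then $v\equiv0$. Otherwise there is an $\ell_0\in[\kappa,\infty)$ such that $v$ vanishes on $[0,\ell_0]$ and is locally Lipschitz and strictly increasing on $[\ell_0,\infty)$. On the latter interval, the largest maximizer $m^*(\ell)$ in \eqref{eq:curve} is non-decreasing, and
\[
v'(\ell)=\varphi\bigl(m^*(\ell)+v(\ell),\,\ell\bigr)\quad\text{almost everywhere.}
\]
\end{lemma}

\subsection{Capacity and the Mechanism}

Inverting $v$ and imposing the floor gives the haircut after $u$ further redemptions:
\[
h^\circ(u)=\min\Bigl(\theta,\ \tfrac1\pi\sup\{\ell: v(\ell)\le u\}\Bigr).
\]
The \emph{capacity} of $H$ is the deficit that this curve recovers from the remaining supply,
\begin{equation}\label{eq:capacity}
C_F(H)=\int_0^y h^\circ(u)\de u=\int_0^\theta\bigl(y-v(\pi h)\bigr)_+\de h .
\end{equation}
We call $C_F(H)-\Delta(H)$ the \emph{slack} of $H$.

\begin{lemma}\label{lem:slack}
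The slack changes continuously during redemptions and does not decrease at any other event.
\end{lemma}

We now define the mechanism $M_F$. If the initial slack is not positive, $M_F$ is the pro-rata rule. Otherwise it has three phases.
\begin{enumerate}
\item It quotes par until the slack first reaches zero. We call this moment the \emph{break}. By Lemma~\ref{lem:slack}, it can only occur during a redemption.
\item It then fixes the curve $h^\circ$ of the history at the break and charges $h^\circ(u)$, where $u$ is the volume redeemed since the break.
\item From the first moment at which $\delta_+\le h^\circ(u)$, it follows the pro-rata rule.
\end{enumerate}

\section{Optimality}\label{sec:optimality}

The curve was built from one family of attacks, against a price that only moves down. Our main result says that no other attack defeats it and that, boundary cases aside, no other mechanism improves on it.

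\begin{theorem}[Capacity]\label{thm:main}
Assume \eqref{eq:R} and let $F\ge0$.
\begin{enumerate}
\item[(a)] If $H$ begins with a redemption and some mechanism with exposure at most $F$ serves $H$ at par, then $\Delta(H')\le C_F(H')$ for every prefix $H'$ of $H$.
\item[(b)] $M_F$ is a mechanism with exposure at most $F$. It serves at par every history $H$ such that $\Delta(H')<C_F(H')$ for every prefix $H'$ of $H$.
\end{enumerate}
\end{theorem}

The theorem also gives the value of the game in which a designer promises to serve a history at par and the attacker then responds.

\begin{corollary}\label{cor:value}
Assume \eqref{eq:R}. Let $H$ begin with a redemption, and suppose that paying par keeps $r>\btheta$ throughout $H$. The infimum of the exposure over all mechanisms that serve $H$ at par equals
\[
\inf\{F\ge0:\ \Delta(H')\le C_F(H')\text{ for all prefixes $H'$ of $H$}\}.
\]
\end{corollary}

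One might hope to do better by leaving the peg for a while and returning to it, as the P-AMM of \cite{KS} does when its memory decays. The coins redeemed in between pay haircuts, which could finance further redemptions at par. The next theorem shows that the bound survives, however the quote moves.

\begin{theorem}[Temporary De-Pegs]\label{thm:repeg}
Assume \eqref{eq:R} and fix a mechanism with exposure at most $F$. Let $H$ contain no mints and no income. Let $E$ be a measurable set of coins that are redeemed in $H$ at a quote of \$1, with positive volume in the last block. Let $H_E$ be $H$ with all other redemptions deleted. Then $\Delta_0\le C_F(H_E)$.
\end{theorem}

The proof adjusts each price for interest and mounts a separate attack on every stretch of redemptions in which the adjusted price stays above a given level. The bound on the total profit then forces enough coins to be redeemed above each level. This limits the haircuts that are available to cover the deficit.

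\section{Calculation of the Memory and the Par Window}\label{sec:memory}

In this section, $k\equiv\kappa$ and $F=0$. Define
\[
q(g)=\frac{\kappa+(1-\pi)g}{\pi},\qquad
\omega(g)=\exp\Bigl(-\int_0^g\frac{\mathrm d\gamma}{q(\gamma)}\Bigr)=
\begin{cases}
e^{-g/\kappa}, & \pi=1,\\[2pt]
\bigl(1+(1-\pi)g/\kappa\bigr)^{-\pi/(1-\pi)}, & \pi<1.
\end{cases}
\]

\begin{proposition}\label{prop:closed}
The function $v$ of Lemma~\ref{lem:curve} vanishes on $[0,\kappa]$, and for $g\ge0$,
\[
v(\kappa+g)=\int_0^g\frac{\min(S,n(\gamma))}{q(\gamma)}\de\gamma,
\qquad\text{where}\quad
n(\gamma)=\frac1{\omega(\gamma)}\Bigl(D+\sum_{j:\,cj\le\gamma}\omega(cj)X_j\Bigr).
\]
\end{proposition}

For $\pi=1$ and a single block, the optimal quote drops by $\kappa$ at the break. It then falls with slope $\kappa/\min(S,D+u)$ until it meets the floor, where $u$ is the total volume redeemed in the block. So the curve is logarithmic while the attacker's position can still grow, and linear with slope $\kappa/S$ afterwards.

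Across blocks, the proposition singles out the \emph{discounted volume}
\[
x=\sum_{j\ge0}\omega(cj)\,X_j .
\]
Let $v^x$ be the function $v$ for a history in which $x$ coins are redeemed in the current block and none earlier. Define
\[
\Psi(x,y)=\int_0^\theta\bigl(y-x-v^x(\pi h)\bigr)_+\de h,\qquad
x_U(\Delta,y)=\sup\{x\in[0,y]:\Psi(x,y)\ge\Delta\},
\]
with $\sup\emptyset=0$. By Theorem~\ref{thm:main}, $x_U$ is the optimal par window in a single block, starting from deficit $\Delta$ and supply $y$. The same quantity governs the multi-block problem.

\begin{theorem}[Memory]\label{thm:memory}
Let $k\equiv\kappa$. A history with current supply $y$, total volume $P$, and discounted volume $x$ satisfies
\begin{equation}\label{eq:sandwich}
\Psi(x,\,y+x)\ \le\ C_0(H)\ \le\ \Psi(x,\,y+P).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] Under any attack-proof mechanism, and along any history without mints or income, the discounted volume of the coins paid at par never exceeds $x_U(\Delta_0,y_0)$.
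\item[(b)] $M_0$ serves at par every history along which $x<x_U(\Delta,\,y+x)$ always holds.
\end{enumerate}
\end{theorem}

The quantity $y+x$ is the anchor supply of \cite{KS}. Part~(b) says that, with the weights $\omega$, it is safe to decide whether to pay par by treating the discounted past as a single block. The two sides of \eqref{eq:sandwich} differ only by a shift of $P-x$ in the supply argument.

\begin{corollary}\label{cor:window}
Let $k\equiv\kappa$, $\Delta>0$, and $\delta=\Delta/y$.
\begin{enumerate}
\item[(a)] If $S\ge y$, then $x_U(\Delta,y)\le y\,\omega(\delta)$. Equality holds if $D=0$ and $\kappa+\delta\le\pi\theta$.
\item[(b)] Let $\pi=1$, $S\le y$, and $\Delta^*=\kappa(y^2-S^2)/(2S)$. Then
\[
x_U(\Delta,y)\le
\begin{cases}
y+S-\sqrt{S^2+2S\Delta/\kappa}, & \Delta\le\Delta^*,\\[4pt]
S\exp\Bigl(-\dfrac{\Delta-\Delta^*}{\kappa y}\Bigr), & \Delta\ge\Delta^*.
\end{cases}
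\]
Equality holds if $D=0$ and $\delta+\kappa y/S\le\theta$.
\item[(c)] If $\pi=1$ and there are no mints or income, an attack-proof mechanism pays par on at most $(1+cT/\kappa)\,x_U(\Delta_0,y_0)$ coins in the first $T+1$ blocks.
\end{enumerate}
\end{corollary}

For example, take $\pi=1$, $D=0$, $\btheta=0.8$, a spread of $0.5\%$, and a borrowing cap of $10\%$ of supply. The critical deficit $\Delta^*$ is about $2.5\%$ of supply, and the optimal windows are as follows.
\begin{center}
\begin{tabular}{l|cccc}
\textbf{Reserve ratio} & $0.99$ & $0.98$ & $0.97$ & $0.95$\\ \hline
\textbf{Par window, as a share of supply} & $46\%$ & $20\%$ & $3.5\%$ & $0.064\%$
\end{tabular}
\end{center}
At an interest rate of $20\%$ per year, the time constant $\kappa/c$ of the memory is about nine days.

\section{Efficient Implementation}\label{sec:implementation}

The mechanism $M_F$ stores past volumes block by block. Its quote jumps at the break, and waiting does not restore the peg. We now give a mechanism without these drawbacks. It works for every $\pi$ and does not need \eqref{eq:R}.

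Choose $\beta\ge0$ with $k(n)\ge\kappa+\beta n$ for all $n$. The choice $\beta=0$ is always allowed. The state is $(x,b,y)$. The level $x$ starts at zero, grows by the size of each redemption, and is multiplied by $e^{-c/\kappa}$ at each new block. Unlike in \cite{KS}, mints do not reduce it. Let $\zeta=1+1/e$ and
\[
\sigma(x)=\beta+\frac{\kappa}{\min\bigl(S,\zeta(x+D)\bigr)},\qquad
G(x,u)=\int_x^{x+u}\sigma,\qquad
B(p;x,y)=\int_0^y\max\bigl(\btheta,\,p-G(x,u)\bigr)\de u .
\]
Here $G$ may be infinite if $x+D=0$. The value $B$ is the cost of redeeming the whole supply along a curve that starts at $p$ and falls with slope $\sigma$. The mechanism quotes the highest starting price that the reserve can afford:
\begin{equation}\label{eq:rho}
\rho(x,b,y)=\max\{p\in[\btheta,1]:\ B(p;x,y)\le b\}.
\end{equation}

\begin{theorem}\label{thm:markov}
The rule \eqref{eq:rho} has the following properties.
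\begin{enumerate}
\item[(a)] It is a mechanism. Its quote falls only during redemptions, and there it falls continuously, at rate at most $\sigma(x)$.
\item[(b)] It is attack-proof.
\item[(c)] If $D=0$ and $r>\btheta$, it returns to par after finitely many blocks without redemptions.
\item[(d)] If $k\equiv\kappa$ and $\pi=1$, it quotes par whenever $\zeta\Delta+\kappa y\le\Psi(x,\,y+x)$.
\end{enumerate}
\end{theorem}

Compared with the guarantee $\Psi(x,y+x)$ in \eqref{eq:sandwich}, part~(d) gives up one spread per coin and a factor $\zeta\approx1.37$ in the deficit. When the floor does not bind, the quote is
\[
\rho=\min\Bigl(1,\ r+\frac1y\int_0^y(y-u)\,\sigma(x+u)\de u\Bigr),
\]
which takes a constant number of arithmetic operations and at most one logarithm.

\section{Concluding Remarks}

In our model, the par liquidity of an under-reserved stablecoin is determined by its deficit and the cost of shorting it. For a constant spread and full pass-through, this gives a direct calibration. The slope is the spread divided by the borrowing cap, and the discount rate is the interest rate divided by the spread. Beyond a critical deficit, the safe window is exponentially small, and without new money, waiting renews it at most at that discount rate. A return of the quote to \$1 may therefore mean little in terms of volume.

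Several questions remain. The pass-through $\pi$ should ultimately come from an equilibrium of forward-looking holders, which would also account for traders who buy in anticipation of a rebound. Our optimality results exclude further reserve losses. They also exclude a finite borrowing cap combined with a premium that keeps rising beyond the cap, although Theorem~\ref{thm:markov} gives a safe mechanism in that case. Finally, we do not know how closely a mechanism with a fixed number of state variables can approach the capacity.

\appendix
\section{Proofs}\label{apx:proofs}

\subsection{Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
For continuous $w\ge0$, let $(\mathcal Tw)(\ell)$ be the least $\xi\ge0$ such that
\begin{equation}\label{eq:T}
\Gamma(m+\xi)+a\ell\xi+K(m)+F\ \ge\ \int_0^\ell\bigl[\min(S,m+w)+aw\bigr]\de\gamma
\qquad\text{for all }m\in[0,D+P].
\end{equation}
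The left side grows in $\xi$ at rate at least $\kappa$. Hence \eqref{eq:curve} is equivalent to $v=\mathcal Tv$. For the same reason, $\mathcal Tw$ is locally Lipschitz, $\mathcal T$ preserves the pointwise order, and
\begin{equation}\label{eq:lip}
|\mathcal Tw-\mathcal T\tilde w|(\ell)\le\frac{1+a}{\kappa}\int_0^\ell|w-\tilde w| .
\end{equation}
So Picard iteration converges to a unique fixed point on every bounded interval. The zero function is the fixed point on $[0,\kappa]$. It is the fixed point on $[0,\infty)$ exactly when $D+P=0$.

Let $D+P>0$. Wherever $v$ is differentiable,
\begin{equation}\label{eq:deriv}
\partial_\ell\Pi_v(m,\ell)=\bigl(k(m+v)+a\ell\bigr)\bigl(\varphi(m+v,\ell)-v'\bigr).
\end{equation}
If also $v(\ell)>0$, then $\Pi_v(m^*(\ell),\cdot)$ attains its maximum $F$ at $\ell$. Therefore $v'=\varphi(m^*+v,\ell)>0$ there. So $v$ is strictly increasing on each component of $\{v>0\}$, and this set must be an interval $(\ell_0,\infty)$. By continuity, equality in \eqref{eq:curve} holds at $\ell_0$ too.

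It remains to show that $m^*$ is monotone. Let $\ell_0\le\ell_1<\ell_2$ and $m_1=m^*(\ell_1)$. By compactness, there is a last point $\ell_3\in[\ell_1,\ell_2]$ at which some $m_3\ge m_1$ is a maximizer. Suppose that $\ell_3<\ell_2$. On $(\ell_3,\ell_2]$ we have $m^*<m_3$, so \eqref{eq:deriv} and the monotonicity of $\varphi$ give $\partial_\ell\Pi_v(m_3,\ell)\ge0$ almost everywhere. Then $\Pi_v(m_3,\ell_2)\ge F$, and $m_3$ is a maximizer at $\ell_2$. This contradicts the choice of $\ell_3$. Hence $\ell_3=\ell_2$ and $m^*(\ell_2)\ge m_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
A redemption of $\eps$ coins leaves $\Delta(H)$ unchanged and lowers $y$ by $\eps$. It extends the range of $m$ by $\eps$ and replaces $K(m)$ by $K((m-\eps)_+)$. Match the new constraint $m$ in \eqref{eq:T} with the old constraint $(m-\eps)_+$. On bounded sets the two differ by $O(\eps)$, so $\mathcal T$ changes by $O(\eps)$. By \eqref{eq:lip} and Gronwall's inequality, $v$ changes by $O(\eps)$ on $[0,\pi\theta]$. So does the capacity.

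A new block weakly raises $K$, which weakly lowers $\mathcal T$. Since $\mathcal T$ preserves order, its fixed point weakly falls and the capacity weakly rises. A mint raises $y$ and changes neither $v$ nor $\Delta(H)$. Income only lowers $\Delta(H)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
We check \eqref{eq:curve} for the stated $v$. For $\ell\le\kappa$ we have $\Pi_v(m,\ell)\le m(\ell-\kappa)\le0$.

Since $(1/\omega)'=1/(\omega q)$, we have $\int_0^g n/q=n(g)-N(g)$. Let $g^*=\inf\{g:n(g)\ge S\}$, which may be infinite. For $g\le g^*$ this gives $v(\kappa+g)=n(g)-N(g)$. Also $q(g)=\kappa+a(\kappa+g)$. Replacing $\min(S,m+v)$ by $m+v$ in \eqref{eq:Pi}, we obtain for $g\le g^*$
\begin{align*}
\Pi_v(m,\kappa+g)&\le mg-K(m)+\int_0^g\bigl[v(\kappa+\gamma)-q(\gamma)\,v'(\kappa+\gamma)\bigr]\de\gamma\\
&=mg-K(m)-\int_0^gN
\ =\ -\int_0^g(N-m)_+-\int_g^\infty(m-N)_+\ \le\ 0 .
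\end{align*}
Equality holds throughout if $N(g-)\le m\le N(g)$ and $m+v(\kappa+g)\le S$, where $N(0-):=0$. For $g<g^*$, take $m=N(g)$. For $g=g^*<\infty$, take $m=S-v(\kappa+g^*)$. This value lies in the required range because $n(g^*-)\le S\le n(g^*)$, where $n(0-):=0$.

Beyond $\kappa+g^*$ we have $v'=S/q=\varphi(S,\ell)$. By \eqref{eq:deriv}, $\Pi_v(m,\cdot)$ is then non-increasing for every $m$, and it is constant for the last choice of $m$. So the maximum stays at zero.
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:attack}]
Let $V=\delta_0/\alpha$. The bound on $\alpha$ gives $V\le(y_0-x_U)/2\le y_0/2$. Since $r_L\le r_0$, the linear segment has length at least $V$. Starting at $x_U$, borrow and redeem $\min(S,V)$ coins. Then buy and redeem until $V$ coins have been redeemed in total, and cover at the discount $\delta_0$.

The borrowed coins were redeemed at an average haircut of at most $\delta_0/2$. The profit is therefore at least $\min(S,V)\,\delta_0/2-Vk(V)$. This is positive if $\delta_0>2k(V)\max(1,V/S)$, which follows from the hypothesis.
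\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The statement about histories served at par holds by construction. Under the pro-rata rule, $h=\delta_+$ never increases. So we may assume that the initial slack is positive.

\emph{$M_F$ is a mechanism.} In the first phase, $\Delta<C_F\le\theta y$. At the break, $\Delta=\int_0^yh^\circ$, and so $\delta\ge h^\circ(0)$. In the second phase, the inequality
\[
\Delta\le\int_u^{u+y}h^\circ\le\theta y
\]
is preserved. Indeed, a redemption lowers $\Delta$ and the integral equally, a mint raises the integral, and income lowers $\Delta$. In the third phase, $\delta_+$ does not increase. So $r\ge\btheta$ always. By construction, $0\le h\le\delta_+$ and the quote is right-continuous.

The market discount is zero before the break and jumps to $\pi h^\circ(0)$ at the break. In the second phase it reaches level $\gamma$ when $v(\gamma)$ coins have been redeemed since the break. That phase ends at the latest when $h^\circ$ reaches $\theta$, and afterwards the discount never rises. By \eqref{eq:profit}, an attack that ends before the break, or starts in the third phase, has profit at most zero. Two kinds of attack remain.

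\emph{An attack that starts before the break and includes it.} Let $m$ be the position at the break plus all later outside sales. Then $m\le D+P$, where $P$ and the $X_j$ refer to the history at the break. On entering the block of age $j$, the position was at least $m-D-X_0-\dots-X_j$. So the interest paid is at least $K(m)$.

Let $\ell_1$ be the highest discount during the attack. While the discount rises through level $\gamma$, including the levels crossed by the jump, the position is at most $\min(S,m+v(\gamma))$. The attacker redeems or sells at least $m+v(\ell_1)$ coins, and
\[
\int\ell\de u\ \ge\ \ell_1v(\ell_1)-\int_0^{\ell_1}v .
\]
By \eqref{eq:profit} and \eqref{eq:curve}, the profit is at most $\Pi_v(m,\ell_1)\le F$.

\emph{An attack that starts in the second phase.} Let $\ell_1\ge\ell_0$ be the initial discount and $\ell_2$ the highest one. Let $d\le D$ be the total outside sales, and put $m=d-v(\ell_1)$, which may be negative. As before, the profit is at most
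\[
R=\int_{\ell_1}^{\ell_2}\bigl[\min(S,m+v)-a\gamma v'\bigr]\de\gamma-\Gamma\bigl(m+v(\ell_2)\bigr).
\]
Suppose that $m\le m^*(\ell_1)$. Since $m^*$ is non-decreasing, $v'\ge\varphi(m+v,\gamma)$ almost everywhere on $[\ell_1,\ell_2]$. The integrand is then at most $k(m+v)v'$, and $R\le-\Gamma(d)\le0$.

Otherwise $m^*(\ell_1)<m\le D$. Then $K(m)=0$, and
\[
R=\Pi_v(m,\ell_2)-\int_0^{\ell_1}\bigl[\min(S,m+v)-a\gamma v'\bigr]\de\gamma
\ \le\ F-\Pi_v\bigl(m^*(\ell_1),\ell_1\bigr)=0 .
\]

A family of non-overlapping attacks contains at most one attack of the first kind. So the exposure is at most $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:repeg}]
By Lemma~\ref{lem:slack}, it suffices to prove Theorem~\ref{thm:main}(a) for prefixes that end in a redemption. In that case, let $H$ denote the prefix and let $E$ be its set of coins with haircut zero. Then $E$ contains almost every redeemed coin, and $H_E=H$.

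For both theorems we must show $\Delta\le C_F(H_E)$, where $\Delta:=\Delta(H_E)$. We may assume $\Delta>0$. Below, $y,P,X_j,N,K,v$, and $m^*$ refer to $H_E$. In particular, $X_0>0$.

\emph{Step 1: complete the run.} Continue $H$ within its last block by redeeming the remaining supply. Index all redeemed coins in order by $u\in[0,Y)$. Each initial segment of this run is a history. Let $h(u)$ and $\delta(u)$ be the haircut and the deficit per coin at the moment when coin $u$ is redeemed.

While $\delta>0$, redemptions cannot decrease $\delta$, because $h\le\delta$. So $\delta(u)$ is non-decreasing along the continuation, with a limit $\bar\delta\le\theta$. In the setting of Theorem~\ref{thm:repeg}, it is non-decreasing on all of $[0,Y)$. Since $\delta\le\theta$, the deficit tends to zero as $u\to Y$. In both settings, the coins outside $E$ therefore have volume $y$ and total haircut $\Delta$, and almost all of them have $h\le\bar\delta$.

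Along the continuation, $\delta(u)$ is the mean haircut of the coins after $u$. So for every $\eta<\bar\delta$ there are coins arbitrarily close to $Y$ with $h>\eta$.

Let $j(u)$ be the age of coin $u$ in blocks, and define the right-continuous function
\[
z(u)=\pi h(u)+c\,j(u).
\]
A coin that is borrowed and redeemed at $u$, and bought back at $u'>u$, earns $z(u')-z(u)-a\pi h(u)$ after interest and before the premium.

\emph{Step 2: attack every component of a level set.} For $m\in[0,D+P]$, write $m=e+d$ with
\[
e=\max\bigl(\min(m,X_0),\,m-D\bigr),\qquad d\in[0,D].
\]
Let $s_m$ be the largest point of $[0,Y]$ such that $E\cap[s_m,Y)$ has volume $e$. Define
\[
w_m(\gamma)=\bigl|\{u\in[s_m,Y)\setminus E:\ z(u)<\gamma\}\bigr| .
\]
This is non-decreasing in both $m$ and $\gamma$. We claim that
\begin{equation}\label{eq:claim}
\Pi_{w_m}(m,\ell)\le F\qquad\text{for }0<\ell<\pi\bar\delta .
\end{equation}
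For $m=0$ the left side is zero, so let $m>0$.

By right-continuity, the set $\{u\in[s_m,Y):z(u)<\ell\}$ has countably many components $I$, each of positive length. By Step~1, the right endpoint $u_I$ of $I$ is less than $Y$. By right-continuity again, $z(u_I)\ge\ell$.

Choose a coin of $E\cap[s_m,Y)$ in the last block. It has $z=0$, so it lies in one of the components. Add $d$ virtual coins with $z=0$ to that component. They represent the option to sell outside at that moment. Let $\mu_I(\gamma)$ be the volume of real and virtual coins of $I$ with $z<\gamma$.

The attack on $I$ selects the $\min(S,\mu_I(\ell))$ coins with the lowest values of $z$. It borrows these coins and redeems them, or sells them outside if they are virtual. It buys and redeems the other real coins of $I$, and it covers at $u_I$. The selected set can be approximated in measure by finite unions of intervals of the same total length. So attacks with finitely many steps come arbitrarily close to the profit of this plan.

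The integral of $\ell-z$ over the selected coins is $\int_0^\ell\min(S,\mu_I(\gamma))\de\gamma$. Moreover, $h=0$ on $E$ and $\pi h\le z$ elsewhere. The profit of the plan is therefore at least
\[
\int_0^\ell\min\bigl(S,\mu_I(\gamma)\bigr)\de\gamma-a\int_{I\setminus E}z\de u-\Gamma\bigl(\mu_I(\ell)\bigr).
\]

\emph{Step 3: add the profits.} The attacks do not overlap, so every finite sum of these bounds is at most $F$. The series converges absolutely, so the same holds for the full sum. Let $\mu=\sum_I\mu_I$. The function $\min(S,\cdot)$ is subadditive. The function $\Gamma$ is superadditive, because it is convex with $\Gamma(0)=0$. Hence
\begin{equation}\label{eq:sum}
F\ \ge\ \int_0^\ell\min(S,\mu)\de\gamma-a\Bigl(\ell\,w_m(\ell)-\int_0^\ell w_m\Bigr)-\Gamma\bigl(\mu(\ell)\bigr).
\end{equation}
For $0<\gamma\le\ell$, we have
\[
\mu(\gamma)-w_m(\gamma)=d+\min\Bigl(e,\sum_{j:\,cj<\gamma}X_j\Bigr).
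\]
This is at most $m$. It is at least $\min(m,N(\gamma))$ for almost every $\gamma$, because either $d=D$ or $e\le X_0$. Thus $\mu(\ell)\le m+w_m(\ell)$, and
\[
\min(S,\mu)\ge\min(S,m+w_m)-(m-N)_+\quad\text{almost everywhere on }[0,\ell].
\]
Since $\int_0^\ell(m-N)_+\le K(m)$, inequality \eqref{eq:sum} implies \eqref{eq:claim}.

\emph{Step 4: compare with $v$.} Put $w(\ell)=0$ for $\ell\le\ell_0$ and $w(\ell)=w_{m^*(\ell)}(\ell)$ for $\ell>\ell_0$. Since $m^*$ is non-decreasing, so is $w$.

Fix $\ell\in(\ell_0,\pi\bar\delta)$ and let $m=m^*(\ell)$. Then $w\le w_m$ on $[0,\ell]$, with equality at $\ell$. Therefore
\[
\Pi_w(m,\ell)\le\Pi_{w_m}(m,\ell)\le F=\Pi_v(m,\ell).
\]
Comparing the outer terms by means of \eqref{eq:Pi} gives
\[
\kappa\,\bigl(v(\ell)-w(\ell)\bigr)_+\le(1+a)\int_0^\ell(v-w)_+ .
\]
This also holds for $\ell\le\ell_0$, where $v=0$. By Gronwall's inequality, $w\ge v$ on $[0,\pi\bar\delta)$.

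So for each $\eta<\bar\delta$, the coins outside $E$ with $h<\eta$ have volume at least $v(\pi\eta)$. By Step~1,
\[
\Delta=\int_0^{\bar\delta}\bigl|\{u\notin E:\ h(u)\ge\eta\}\bigr|\de\eta
\ \le\ \int_0^\theta\bigl(y-v(\pi\eta)\bigr)_+\de\eta=C_F(H_E).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Theorem~\ref{thm:main}(a) gives one inequality. For the other, let $F$ satisfy the displayed condition, let $F'>F$, and fix a prefix $H'$. Raising $F$ weakly lowers $\mathcal Tv$ in \eqref{eq:T}, and strictly so wherever $\mathcal Tv>0$. Since $\mathcal T$ preserves order, the new fixed point is at most $v$, and strictly smaller wherever $v>0$.

By \eqref{eq:capacity}, either $C_{F'}(H')>C_F(H')$, or $v$ vanishes on $[0,\pi\theta]$. In the second case $C_{F'}(H')=\theta y>\Delta(H')$. In both cases the slack for $F'$ is positive. So $M_{F'}$ serves $H$ at par.
\end{proof}

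\begin{proof}[Proof of Theorem~\ref{thm:memory}]
The function $v^x$ is given by Proposition~\ref{prop:closed} with $(D+x)/\omega(\gamma)$ in place of $n(\gamma)$. Since $\min(S,\cdot)$ is non-decreasing and $1$-Lipschitz,
\[
0\le v^x-v\le\sum_j\omega(cj)X_j\int_0^{cj}\frac{\mathrm d\gamma}{\omega(\gamma)q(\gamma)}
=\sum_jX_j\bigl(1-\omega(cj)\bigr)=P-x .
\]
Inserting these bounds into \eqref{eq:capacity} gives \eqref{eq:sandwich}.

For (a), let $E$ be the set of coins paid at par, which we may assume has positive volume. Cut the history after the last block in which $E$ has positive volume. This can only increase the discounted volume $x$ of $E$. The history $H_E$ has $y+P=y_0$. Theorem~\ref{thm:repeg} and \eqref{eq:sandwich} give $\Delta_0\le\Psi(x,y_0)$, and so $x\le x_U(\Delta_0,y_0)$.

For (b), note that $\Psi(\cdot,y')$ is strictly decreasing on $[0,y']$ for every $y'>0$. So $x<x_U(\Delta,y+x)$ implies $\Delta<\Psi(x,y+x)\le C_0$. Now apply Theorem~\ref{thm:main}(b).
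\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Setting $D=0$ and removing the cap $\theta$ on haircuts can only increase $\Psi$. We compute $\Psi(x,y)$ in this case, as the total haircut on the coins $u\in[x,y]$. The cap makes no difference if the last haircut is at most $\theta$.

(a) The borrowing cap does not bind. By Proposition~\ref{prop:closed}, coin $u$ has haircut $(\kappa+g)/\pi$, where $g=g(u)$ solves $\omega(g)=x/u$. Then $ug'(u)=q(g)$, so
\[
(ug)'=g+q(g)=(\kappa+g)/\pi .
\]
The total haircut is thus $y\,g(y)$. It equals $\Delta$ when $x=y\,\omega(\delta)$, and the last haircut is then $(\kappa+\delta)/\pi$.

(b) Coin $u$ has haircut $\kappa+\int_x^u\kappa/\min(S,n)\de n$. The total is
\[
\kappa(y-x)+\frac{\kappa(y-x)^2}{2S}\quad\text{for }x\ge S,
\qquad\qquad
\Delta^*+\kappa y\ln\frac Sx\quad\text{for }x\le S .
\]
Setting this equal to $\Delta$ gives the two formulas. In the first case, the last haircut is at most $\kappa y/S$. In the second, it is $(\Delta-\Delta^*)/y+\kappa y/S$. Both are at most $\delta+\kappa y/S$.

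(c) Let $x_t$ be the discounted par volume at the end of block $t$, with $x_{-1}=0$. The par volume in block $t$ is $x_t-e^{-c/\kappa}x_{t-1}$. The sum over $t=0,\dots,T$ equals $x_T+(1-e^{-c/\kappa})\sum_{t<T}x_t$. Now use Theorem~\ref{thm:memory}(a) and $1-e^{-c/\kappa}\le c/\kappa$.
\end{proof}

\subsection{Proofs regarding Implementation}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
(a) For $p\ge\btheta$ we have $\btheta y\le B(p;x,y)\le py$. So $\rho$ is defined whenever $r\ge\btheta$, and $\rho\ge\min(1,r)$. The function $B$ is continuous, and it is strictly increasing in $p\ge\btheta$ when $x+D>0$.

During a redemption, the reserve solves $\mathrm db/\mathrm du=-\rho$. Since $\rho$ is non-decreasing in $b$, this equation has at most one forward solution. We exhibit it. While $B(1;x,y)<b$, the quote is $1$. Once $B(p;x,y)=b$ for some $p\le1$, pay
\[
p_u=\max\bigl(\btheta,\,p-G(x,u)\bigr)
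\]
for the $u$-th further coin. After $u$ coins, the reserve is $\int_u^yp_{u'}\de u'=B(p_u;\,x+u,\,y-u)$. So the quote is indeed $p_u$. Here $x+D>0$, because $r>\btheta$ before the first redemption. Thus $r\ge\btheta$ is preserved, and the quote falls continuously at rate at most $\sigma$.

Income raises $b$. A mint of $X$ coins raises $b$ by $X$, and raises $B(p;x,y)$ by at most $X$ for $p\le1$. A new block lowers $x$. Since $\sigma$ is non-increasing, this weakly raises $G$ and weakly lowers $B$. None of these events lowers the quote or violates the floor.

(b) Fix an attack. Call every redemption and every outside sale a \emph{sale}. Let $n$ be the attacker's sales so far. Let $w$ be the same total, discounted by $e^{-c/\kappa}$ per block. Then $Q\le n$ and $w\le x+D$.

Let $W$ be the running value of \eqref{eq:profit}, in which the premium $k(n)$ is charged at the time of each sale. Define
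\[
U=\kappa Q\,\Bigl(\ln\frac{Q}{\zeta w}\Bigr)_+ ,
\]
with $U=0$ if $Q=0$. We show that $W+U$ never increases.

Covering leaves $W$ unchanged and does not raise $U$, since $U$ is non-decreasing in $Q$. Mints and income leave $U$ unchanged and, by (a), do not raise $W$. A new block lowers $W$ by at least $cQ$ and raises $U$ by at most $\kappa Q\cdot c/\kappa=cQ$.

During sales, $w$ grows at unit rate and $Q$ at most at unit rate. We have $\pi\le1$ and $k(n)\ge\kappa+\beta Q$. So, by (a), $W$ grows at rate at most
\[
Q\sigma(x)-\kappa-\beta Q\ \le\ \kappa\Bigl(\frac{Q}{\min(S,\zeta w)}-1\Bigr).
\]
Where $Q\le\zeta w$, this is at most zero and $U=0$. Elsewhere, let $s=Q/(\zeta w)>1$. Then $\zeta w<S$, so $W$ grows at rate at most $\kappa(s-1)$. Meanwhile, $U$ grows at rate at most $\kappa(\ln s+1-\zeta s)$. The sum of the two rates is
\[
\kappa\,(\ln s-s/e)\le0 .
\]
Since $W=U=0$ at the start and $U=0$ at the end, the profit is at most zero.

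(c) Let $D=0$. As $x\to0$, we have $G(x,u)\to\infty$ for every $u>0$. So $B(1;x,y)\to\btheta y<b$, and the quote is $1$ after finitely many blocks. By (a), mints and income in the meantime can only help.

(d) Here $\beta=0$. The quote is $1$ exactly when $\Delta\le\int_0^y\min(\theta,G(x,u))\de u$. Let
\[
G^*(u)=\int_x^{x+u}\frac{\kappa}{\min(S,D+n)}\de n ,
\]
so that $G^*(u)\le\zeta\,G(x,u)$. By Proposition~\ref{prop:closed},
\[
\Psi(x,\,y+x)=\int_0^y\min\bigl(\theta,\,\kappa+G^*(u)\bigr)\de u
\ \le\ \kappa y+\zeta\int_0^y\min\bigl(\theta,\,G(x,u)\bigr)\de u .
\]
The claim follows.
\end{proof}

\end{document}
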